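\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sign}{sign}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Kc}{\mathcal{K}_{m,n}^{B,\ell}}
\newcommand{\eps}{\varepsilon}

\title{Sharp learning rates for definable and traceable sets\\ using the Gaussian support vector machine}
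\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how fast the hard-margin support vector machine with Gaussian kernel learns a decision set in $[-1/2,1/2]^n$ from $N$ uniformly distributed noiseless samples. For every set of non-trivial measure that is definable in some o-minimal structure, and every bandwidth $\sigma\in[1/N,1]$, the expected misclassification error is $N^{o(1)}\min\{\sigma^{1-n}/N,\,N^{-1/n}\}$. With a fixed bandwidth, one convex program without tuning therefore learns all definable sets at the rate $N^{-1+o(1)}$, whatever their singularities. For the $C^m$ traceable sets of Kinn and Petersen, we find the worst-case error at each of these bandwidths up to logarithmic factors. It has four regimes: the exponent is $m/(m+n)$ for wide kernels and reaches the minimax value $m/(m+n-1)$ at $\sigma=N^{-1/(m+n-1)}$. Finally, at fixed bandwidth the learning exponent of an arbitrary Borel set equals $a/(a+n)$, where $a$ is the exponent with which the set is approximated by a single polynomial inequality of growing degree.
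\end{abstract}

\section{Introduction}

In noiseless binary classification, an unknown set $\Omega\subseteq[-1/2,1/2]^n$ has to be recovered from random points that are labelled according to their membership in $\Omega$. Kinn and Petersen \cite{KP} proposed tame geometry as a source of structural assumptions for this problem. Starting from cell decomposition in o-minimal structures, they introduced classes $\Kc$ of \emph{traceable sets}, whose boundary functions have $C^m$ extensions with bounded norm. They proved that empirical risk minimization over suitably sized ReLU neural networks learns these classes from $N$ samples at the rate $N^{-m/(m+n-1)+\kappa}$, for every $\kappa>0$.

This procedure solves a non-convex problem over an architecture that depends on $m$. It covers a definable set only if the cells of that set satisfy the extension hypothesis, which a disc already violates because of its vertical tangents. It is natural to ask whether tameness can also be exploited by a standard convex method that knows nothing about cells, smoothness, or the o-minimal structure. If so, one would like to know whether such a method treats definable sets in the same way as the traceable sets that were modelled on them.

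We answer both questions for the maximal margin classifier with Gaussian kernel \cite{BGV}. At fixed bandwidth this looks like a poor candidate. Its hypotheses are entire functions, which approximate non-smooth targets only at logarithmic speed in terms of their norm \cite{SZ}, while definable sets have corners, cusps, and exponentially thin parts. Nevertheless, it learns every definable set at a nearly parametric rate.

\subsection{Our contribution}

Theorem \ref{thm:definable} shows that all definable sets of non-trivial measure have the same learning curve, up to a factor $N^{o(1)}$. The error is $N^{-1+o(1)}$ at fixed bandwidth, and shrinking the bandwidth $\sigma$ multiplies it by $\sigma^{1-n}$ until the nearest neighbour rate $N^{-1/n}$ is reached. No extension hypothesis is needed, and the lower bound holds for each individual set.

Theorem \ref{thm:traceable} shows that traceable sets behave differently. Their worst-case error is governed by four regimes in $\sigma$. Wide kernels lose exactly one dimension compared with the rate of \cite{KP}, and this loss is recovered by shrinking the bandwidth to $N^{-1/(m+n-1)}$.

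Theorem \ref{thm:general} explains the fixed-bandwidth case of both results. For every Borel set, the machine performs as if it had fitted one polynomial inequality whose degree balances approximation and estimation error. The bounds are two-sided, so they characterize the sets that are learned with a given exponent.

The norm of the solution is allowed to be superpolynomial in $N$ throughout, so margin bounds do not apply. We control the \emph{logarithm} of the norm and show that it plays the role of a local polynomial degree. The lower bounds for narrow kernels rest on a decay estimate for the influence of distant sample points.

\subsection{Related work}

Definable collections have finite VC dimension \cite{Las}; see \cite{Kra} for consequences for neural networks. A learner that is given the collection can thus achieve the error $\mathcal O(\log N/N)$. In our setting neither the collection nor the structure is given. For sets with $C^m$ boundary, $m/(m+n-1)$ is the classical minimax exponent \cite{KT,MT}.

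The closest results on Gaussian support vector machines that we know are those of Steinwart and Scovel \cite{SS} and of Hamm and Steinwart \cite{HS}. They are upper bounds for the soft-margin machine with a bandwidth tending to zero. They depend on the mass near the decision boundary rather than on its regularity, and for the uniform distribution they give exponents of order $1/n$, even for a half-space. Scaling arguments for hard-margin machines, including the nearest neighbour limit at small bandwidth, appear in \cite{PSW}. Rates under a Gaussian design assumption are derived in \cite{CLKZ}.

Several tools are borrowed. Zhou \cite{Zhou} and Belkin \cite{Bel} showed that balls in the Gaussian Hilbert space have a capacity that is polylogarithmic in their radius. Merging several polynomial inequalities into one is the method of Beigel, Reingold, and Spielman \cite{BRS}. It builds on Newman's rational approximation \cite{New} and was applied to learning in \cite{KOS}. Replacing smooth charts by Taylor polynomials goes back to Yomdin \cite{Yom}. Section \ref{sec:approx} only combines these last two techniques. Removing exceptional points with the square of a polynomial that vanishes on them is a device from \cite{ABFR}, and the weighted estimate in Lemma \ref{lem:locality} is in the spirit of Combes and Thomas \cite{CT}.

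\section{Notation and conventions...}

\emph{We fix $n\geq2$ and write $Q:=[-1/2,1/2]^n$. The sample size is $N$, and the bandwidth always satisfies $1/N\leq\sigma\leq1$.} Lebesgue measure is denoted by $\lambda$, the open Euclidean ball by $B_r(x)$, and $[N]:=\{1,\ldots,N\}$. Estimates involving $N$ are asserted for $N$ above some threshold. This threshold and the positive constants $c,C$, which may change from line to line, depend only on $n$ unless further dependencies are named.

\subsection{... concerning decision sets}

A decision set is a Borel set $\Omega\subseteq Q$, with label function $y:=2\chi_\Omega-1$. \emph{Definable} refers to an arbitrary o-minimal structure on the real field \cite{vdD}. A \emph{definable collection} is the family of fibres of a definable set over a definable parameter space.

Let $m,\ell\geq1$ be integers and $B>0$. We recall the class $\Kc$ from \cite[Section 3]{KP}. Its members are disjoint unions of at most $\ell$ cells contained in $Q$. A cell is described by one condition for each $i\in[n]$, which is either
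$$F_i(x_1,\ldots,x_{i-1})<x_i<G_i(x_1,\ldots,x_{i-1})\qquad\text{or}\qquad x_i=F_i(x_1,\ldots,x_{i-1}).$$
Here $F_i,G_i$ are $C^m$ on $[-1/2,1/2]^{i-1}$ with all derivatives of order at most $m$ bounded by $B$. In the first case, $F_i<G_i$ on the set cut out by the preceding conditions.

For $K\geq1$, we say that $\Omega$ has \emph{$K$-thin boundary} if for every $0<r\leq1$, the set $\partial\Omega$ can be covered by at most $Kr^{1-n}$ balls of radius $r$. The $r$-neighbourhood of $\partial\Omega$ then meets $Q$ in measure at most $CKr$, for every $r>0$.

\subsection{... concerning polynomials}

For real $D\geq1$, let $\Pi_D$ be the space of real polynomials on $\R^n$ of degree at most $D$, and let $\norm{P}_Q:=\max_Q\abs P$. For $z\in Q$ and $h>0$, put $Q_h(z):=Q\cap(z+[-h,h]^n)$. We measure how well one inequality describes $\Omega$ at scale $h$ by
$$E_\Omega(D,h):=\sup_{z\in Q}\,\inf_{P\in\Pi_D}\lambda\big(Q_h(z)\cap(\Omega\triangle\{P>0\})\big),\qquad E_\Omega(D):=E_\Omega(D,1).$$
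Since $Q_h(z)=Q$ for $h\geq1$, we have $E_\Omega(D,h)=E_\Omega(D,\min\{1,h\})\leq E_\Omega(D)$.

\subsection{... concerning support vector machines}

Let $k_\sigma(x,x'):=\exp(-\abs{x-x'}^2/(2\sigma^2))$, and let $\Hs_\sigma$ be its real reproducing kernel Hilbert space on $\R^n$, with norm $\norm\cdot$. For distinct points $X_1,\ldots,X_N$ with labels $Y_i\in\{\pm1\}$, the \emph{support vector machine} (SVM) is the unique solution $f$ of
$$\text{minimize }\norm f\quad\text{subject to }f\in\Hs_\sigma\text{ and }Y_if(X_i)\geq1\text{ for all }i\in[N].$$
The problem is feasible because $k_\sigma$ is strictly positive definite. It reduces to a convex quadratic program in $N$ variables, whose optimality conditions give
\begin{equation}\label{eq:kkt}
f=\sum_{i=1}^Na_iY_ik_\sigma(\cdot,X_i),\qquad a_i\geq0,\qquad a_i\,(Y_if(X_i)-1)=0,\qquad\sum_{i=1}^Na_i=\norm f^2.
\end{equation}
\emph{Unless stated otherwise, the $X_i$ are independent and uniform on $Q$, the labels are $Y_i=y(X_i)$, and $f$ is the resulting SVM.} Its expected misclassification error is
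$$\Risk_N(\Omega,\sigma):=\mathbb E\,\lambda\big(\Omega\triangle\{x\in Q:f(x)>0\}\big).$$
This quantity does not change when $\Omega$ is altered on a null set.

\section{Main results}

The rate for definable sets is
$$\psi_N(\sigma):=\min\{\sigma^{1-n}/N,\ N^{-1/n}\}.$$
The first term is the smaller one exactly when $\sigma\geq N^{-1/n}$, and $\psi_N(\sigma)\geq1/N$ always holds.

\begin{theorem}\label{thm:definable}
Let $\Omega\subseteq Q$ be definable with $0<\lambda(\Omega)<1$, and let $\kappa>0$. There is $N_0=N_0(\Omega,\kappa)$ such that for all $N\geq N_0$ and $\sigma\in[1/N,1]$,
$$N^{-\kappa}\,\psi_N(\sigma)\leq\Risk_N(\Omega,\sigma)\leq N^\kappa\,\psi_N(\sigma).$$
Moreover:
\begin{enumerate}[label=(\roman*)]
\item For the upper bound, one $N_0$ serves all members of a definable collection of subsets of $Q$.
\item If $\Omega$ is semi-algebraic, then $N^{-\kappa}$ and $N^\kappa$ can be replaced by $c(\log N)^{-12n}$ and $C(\log N)^{2n+2}$, with constants depending on $\Omega$.
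\end{enumerate}
\end{theorem}

For traceable sets, the rate is
$$\psi_{N,m}(\sigma):=\begin{cases}
N^{-m/(m+n)}, & N^{-1/(2m+2n)}\leq\sigma\leq1,\\
(\sigma^2/N)^{m/(m+n+1)}, & N^{-1/(m+n-1)}\leq\sigma\leq N^{-1/(2m+2n)},\\
\sigma^{1-n}/N, & N^{-1/n}\leq\sigma\leq N^{-1/(m+n-1)},\\
N^{-1/n}, & 1/N\leq\sigma\leq N^{-1/n}.
\end{cases}$$

\begin{theorem}\label{thm:traceable}
There are $C$ and $N_0$, depending on $m,n,B,\ell$, such that for all $N\geq N_0$ and $\sigma\in[1/N,1]$,
$$(\log N)^{-C}\,\psi_{N,m}(\sigma)\leq\sup_{\Omega\in\Kc}\Risk_N(\Omega,\sigma)\leq(\log N)^C\,\psi_{N,m}(\sigma).$$
\end{theorem}

The function $\psi_{N,m}$ is continuous and attains its minimum $N^{-m/(m+n-1)}$ at $\sigma=N^{-1/(m+n-1)}$. At this bandwidth the SVM matches the rate obtained for ReLU neural networks in \cite{KP}.

The last result makes no structural assumption on the decision set.

\begin{definition}
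Let $D_N=D_N(\Omega)$ be the least integer $D\geq\log N$ with $E_\Omega(D)\leq D^n/N$. For fixed $\sigma$, the \emph{approximation exponent} and the \emph{learning exponent} of $\Omega$ are
$$a(\Omega):=\sup\{a\geq0:E_\Omega(D)=\mathcal O(D^{-a})\},\qquad b(\Omega,\sigma):=\sup\{b\in[0,1]:\Risk_N(\Omega,\sigma)=\mathcal O(N^{-b})\}.$$
\end{definition}

\begin{theorem}\label{thm:general}
Fix $0<\sigma\leq1$. For every Borel set $\Omega\subseteq Q$ and all $N\geq N_0(n,\sigma)$,
\begin{equation}\label{eq:twosided}
\tfrac12E_\Omega\big(CD_N(\log N)^2\big)-N^{-2}\leq\Risk_N(\Omega,\sigma)\leq C(\log N)^{n+1}\frac{D_N^n}{N}.
\end{equation}
Furthermore,
$$b(\Omega,\sigma)=\frac{a(\Omega)}{a(\Omega)+n},$$
where the right-hand side is read as $1$ if $a(\Omega)=\infty$.
\end{theorem}

Section \ref{sec:prelim} states the classical results that we use. Section \ref{sec:approx} estimates $E_\Omega$ for definable and traceable sets, and Section \ref{sec:norm} turns such estimates into bounds for $\log\norm f$. Section \ref{sec:local} describes the local behaviour of an SVM of known norm. The three theorems are proved in Section \ref{sec:rates}.

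\section{Preliminaries}\label{sec:prelim}

We begin with two facts about polynomials.

\begin{lemma}\label{lem:poly}
Let $P\in\Pi_D$ with $\norm P_Q=1$.
\begin{enumerate}[label=(\roman*)]
\item For $0<t<1$, we have $\lambda(\{x\in Q:\abs{P(x)}\leq t^D\})\leq4nt$.
\item If $z\in Q$ and $P=\sum_\alpha c_\alpha(x-z)^\alpha$, then $\sum_\alpha\abs{c_\alpha}\leq C^D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The inequality of Brudnyi and Ganzburg \cite{BG} states that $\norm P_Q\leq(4n/\lambda(U))^D\sup_U\abs P$ for every $U\subseteq Q$ of positive measure. Apply it to the sublevel set.

(ii) Bernstein's bound for the growth of a polynomial off an interval, used in each variable, gives $\abs P\leq C^D$ on the complex polydisc of radius $1$ around $z$. Cauchy's estimate bounds each of the at most $2^{nD}$ coefficients by the same number.
\end{proof}

Next, we recall the description of the Gaussian space from \cite{SHS}.

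\begin{theorem}\label{thm:rkhs}
The space $\Hs_1$ consists of the restrictions to $\R^n$ of those entire functions on $\Cc^n$ that are real on $\R^n$ and have finite norm for the inner product
$$\langle g_1,g_2\rangle=\pi^{-n}\int_{\R^n\times\R^n}g_1(\xi+i\eta)\,\overline{g_2(\xi+i\eta)}\,e^{-2\abs\eta^2}\,d\xi\,d\eta.$$
For every $\sigma$ and $z\in\R^n$, the functions $k_\sigma(x,z)\,((x-z)/\sigma)^\alpha/\sqrt{\alpha!}$ with $\alpha\in\N^n$ form an orthonormal basis of $\Hs_\sigma$.
\end{theorem}

For $f\in\Hs_\sigma$, let $F_z:=f/k_\sigma(\cdot,z)$, and let $F_{z,T}\in\Pi_T$ be the Taylor polynomial of $F_z$ at $z$. On $\R^n$, the functions $F_z$ and $f$ have the same sign and $\abs{F_z}\geq\abs f$. Write $u=(x-z)/\sigma$. We have $\sum_{\abs\alpha=j}\abs{u^\alpha}^2/\alpha!=\abs u^{2j}/j!$, and $\sum_{j>T}t^j/j!\leq e^{et-T}$ for $t\geq0$. The Cauchy--Schwarz inequality therefore gives, for all $x\in\Cc^n$,
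\begin{equation}\label{eq:taylor}
\abs{F_z(x)}\leq\norm f\,e^{\abs u^2/2},\qquad\abs{F_z(x)-F_{z,T}(x)}\leq\norm f\,e^{2\abs u^2-T/2}.
\end{equation}

We also need Cartan's minimum modulus estimate \cite[Chapter I, Theorem 11]{Lev}.

\begin{theorem}\label{thm:cartan}
Let $\phi$ be entire on $\Cc$ with $\phi(0)=1$ and $\abs\phi\leq M$ on the disc of radius $2eR$ around $0$, and let $0<\delta\leq1$. Then $\log\abs{\phi(\zeta)}\geq-(2+\log(3e/(2\delta)))\log M$ for all $\abs\zeta\leq R$ outside a family of discs whose radii sum to at most $4\delta R$.
\end{theorem}

The next statement is the $\eps$-net theorem \cite{BEHW}, applied to a class of VC dimension at most $d$.

\begin{theorem}\label{thm:net}
Let $\mathcal V$ be a vector space of dimension at most $d$ of Borel functions on a Borel set $q\subseteq Q$. With probability at least $1-\delta$, every set $\{x\in q:g(x)\leq0\}$ with $g\in\mathcal V$ that contains no sample point has measure at most $C(d\log N+\log(1/\delta))/N$.
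\end{theorem}

Lastly, we state the Yomdin--Gromov parametrization theorem in the uniform o-minimal version of Pila and Wilkie \cite[Theorem 2.3 and Corollary 5.2]{PW}.

\begin{theorem}\label{thm:param}
Let $\mathcal H$ be a definable collection of subsets of $Q$ of dimension at most $d$, and let $r\geq1$ be an integer. There is $K=K(\mathcal H,r)$ such that each member of $\mathcal H$ is the union of the images of at most $K$ maps $(0,1)^d\to\R^n$ of class $C^r$, whose derivatives of order at most $r$ are bounded by $K$.
\end{theorem}

\section{Approximation of decision sets by one polynomial inequality}\label{sec:approx}

The following construction from \cite{BRS} replaces a Boolean combination of inequalities by a single one.

\begin{lemma}\label{lem:boolean}
Let $g_1,\ldots,g_J\in\Pi_d$, $\phi:\{\pm1\}^J\to\{\pm1\}$, and $0<\eta<1$. There is a polynomial $P$ of degree at most $CdJ\log(2J)\log(2/\eta)$ such that
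$$\sign P(x)=\phi(\sign g_1(x),\ldots,\sign g_J(x))$$
whenever $\eta\leq\abs{g_j(x)}\leq1$ for all $j\in[J]$.
\end{lemma}

\begin{proof}
Let $\nu(t):=\prod_{i=0}^{\lceil\log_2(1/\eta)\rceil}(t+2^{-i})^2$. For $t\in[\eta,1]$, some index satisfies $2^{-i}\leq t\leq2^{1-i}$. Hence $\nu(t)>0$ and $0\leq\nu(-t)\leq\nu(t)/9$. With $w:=\lceil\log_9(2J)\rceil$, put
$$P:=\sum_{\tau\in\{\pm1\}^J}\phi(\tau)\prod_{j=1}^J\nu(\tau_jg_j)^w.$$
At a point $x$ as in the statement, the product belonging to $\tau=(\sign g_j(x))_j$ is positive. The other products together are at most $(1+9^{-w})^J-1\leq e^{1/2}-1<1$ times as large.
\end{proof}

\begin{proposition}\label{prop:defapprox}
Let $\mathcal H$ be a definable collection of subsets of $Q$ and $a>0$. There are $K=K(\mathcal H)$ and $C=C(\mathcal H,a)$ such that every $\Omega\in\mathcal H$ has $K$-thin boundary and satisfies $E_\Omega(D)\leq CD^{-a}$ for all $D\geq1$. If $\Omega$ is semi-algebraic, then $E_\Omega(C\log N)\leq1/N$ for some $C=C(\Omega)$.
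\end{proposition}

\begin{proof}
The boundaries of the members of $\mathcal H$ form a definable collection of sets of dimension at most $n-1$ \cite[Chapter 4]{vdD}. Thinness follows from Theorem \ref{thm:param} with $r=1$.

Suppose that membership in a set $A\subseteq Q$ is determined by the signs of $J$ polynomials of degree at most $d$. We may assume that each of them has norm $1$ on $Q$. Let $0<\eps<1/2$. By Lemma \ref{lem:poly}(i), all of them have modulus at least $(\eps/(4nJ))^d$ outside a set of measure $\eps$. Lemma \ref{lem:boolean} gives
\begin{equation}\label{eq:semialg}
E_A\big(Cd^2J\log(2J)\log(J/\eps)\big)\leq\eps.
\end{equation}
Taking $\eps=1/N$ proves the last claim.

Now fix $r$, and let constants depend on $\mathcal H$ and $r$. Parametrize $\Omega\in\mathcal H$ by Theorem \ref{thm:param} with $d=n$. For a large integer $j$, divide $(0,1)^n$ into $j^n$ congruent cubes. On each cube $q$, each chart differs by at most $\eps:=Cj^{-r}$ from a polynomial map $p$ of degree less than $r$. Let $A$ be the union, over all charts and cubes, of the sets
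$$\{x\in Q:\abs{x-p(u)}\leq\eps\text{ for some $u$ in the closure of }q\}.$$
Then $\Omega\subseteq A$, and $A\setminus\Omega$ lies within distance $2\eps$ of $\partial\Omega$. So $\lambda(A\setminus\Omega)\leq C\eps$.

The displayed sets are fibres of one set that depends only on $n$ and $r$, the parameters being $p$, $q$, and $\eps$. This set is semi-algebraic by the Tarski--Seidenberg theorem. Thus membership in $A$ is determined by the signs of $Cj^n$ polynomials of degree at most $C$. By \eqref{eq:semialg}, $E_\Omega(Cj^n(\log j)^2)\leq Cj^{-r}$. Since $E_\Omega$ is non-increasing, any $r\geq(n+1)a$ gives the claim.
\end{proof}

For traceable sets we need an estimate at every scale.

\begin{proposition}\label{prop:traceapprox}
After removal of a null set, every $\Omega\in\Kc$ has $K$-thin boundary. For $0<h\leq1$ and $D\geq(\log N)^2$,
$$E_\Omega(D,h)\leq Ch^{n-1}\Big(\frac{h\log N}{D}\Big)^m+\frac1N.$$
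Here $K$, $C$, and the threshold for $N$ depend on $m,n,B,\ell$.
\end{proposition}

\begin{proof}
Remove the cells whose description contains an equation, as they are null sets. We may assume that some cell remains. Then $\partial\Omega$ is contained in $J\leq2n\ell$ graphs $\{x\in Q:x_i=\gamma(x_1,\ldots,x_{i-1})\}$, where $\gamma$ runs over the functions $F_i,G_i$. These functions are uniformly Lipschitz, which gives thinness. Off the graphs, membership in $\Omega$ is determined by the signs of the $J$ functions $x_i-\gamma$.

The sides of the box $Q_h(z)$ have lengths between $h$ and $2h$. Subtract from $\gamma$ its Taylor polynomial of degree $m-1$ at $z$, rescale the box to a unit cube, and apply Jackson's theorem \cite{BBL}. The latter states that a function with $C^m$ norm $1$ on a cube is within $Cd^{-m}$ of $\Pi_d$. For every integer $d\geq m$, we obtain $p\in\Pi_d$, depending only on $x_1,\ldots,x_{i-1}$, with $\abs{\gamma-p}\leq C(h/d)^m$ on $Q_h(z)$.

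On this box, the signs of $x_i-\gamma$ and $x_i-p$ differ on a set of measure at most $Ch^{n-1}(h/d)^m$. Also, $1/(2JN)\leq\abs{x_i-p}\leq C$ outside a set of measure $1/(JN)$. Lemma \ref{lem:boolean}, applied to the polynomials $(x_i-p)/C$, yields one inequality of degree at most $C'd\log N$. It describes $\Omega$ on $Q_h(z)$ up to measure $Ch^{n-1}(h/d)^m+1/N$. Take $d:=\lfloor D/(C'\log N)\rfloor$.
\end{proof}

\section{The norm of the support vector machine}\label{sec:norm}

A polynomial that describes $\Omega$ well in measure still misclassifies some sample points, and it may be extremely small at others. The next lemma repairs both defects at the cost of a constant factor in the degree.

\begin{lemma}\label{lem:separation}
Let $V\subseteq Q$ be a Borel set and $\log N\leq D\leq N$. Suppose that $P\in\Pi_D$ and that $U:=V\cap(\Omega\triangle\{P>0\})$ has measure at most $2D^n/N$. With probability at least $1-N^{-2n-2}$, there is $G\in\Pi_{CD}$ such that
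$$\norm G_Q\leq N^{CD}\qquad\text{and}\qquad Y_jG(X_j)\geq1\quad\text{whenever }X_j\in V.$$
\end{lemma}

\begin{proof}
Replacing the zero polynomial by $-1$ if necessary, we may assume $\norm P_Q=1$. Let $I:=\{i:X_i\in U\}$ and $M:=\lceil(2n+15)D^n\rceil$. Then
$$\mathbb P(\abs I\geq M)\leq(eN\lambda(U)/M)^M\leq e^{-M}\leq N^{-2n-3}.$$
Choose an integer $D'\leq CD$ with $\dim\Pi_{D'}>M$.

For each $i\in[N]$, choose $p_i\in\Pi_{D'}$ with $\norm{p_i}_Q=1$ that vanishes at all $X_j$ with $j\in I\setminus\{i\}$. If there are more than $M$ such points, put $p_i:=1$ instead. By linear algebra, $p_i$ can be chosen as a Borel function of $(X_j)_{j\neq i}$ alone. Then $X_i$ is independent of $p_i$ and uniform on $Q$.

Let $t:=N^{-2n-4}$. By Lemma \ref{lem:poly}(i), with probability at least $1-N^{-2n-3}-8nNt\geq1-N^{-2n-2}$, we have
$$\abs I<M,\qquad\abs{P(X_i)}>t^D,\qquad\abs{p_i(X_i)}>t^{D'}\qquad\text{for all }i\in[N].$$
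On this event, define
$$G:=t^{-2D'}\Big(2Nt^{-D-2D'}P\sum_{i\notin I}p_i^2+\sum_{i\in I}Y_ip_i^2\Big).$$
If $j\in I$, then every $p_i$ with $i\neq j$ vanishes at $X_j$, so $Y_jG(X_j)=t^{-2D'}p_j(X_j)^2\geq1$. If $X_j\in V\setminus U$, then $P(X_j)$ has sign $Y_j$. At such a point the first term in the parentheses has sign $Y_j$ and modulus at least $2N$, while the second has modulus at most $N$. Again $Y_jG(X_j)\geq1$. The bounds on the degree and on $\norm G_Q$ can be read off from the definition.
\end{proof}

\begin{definition}
A number $\Lambda\geq\log N$ is \emph{admissible} for $(\Omega,\sigma,N)$ if $\mathbb P(\norm f>e^\Lambda)\leq N^{-2}$.
\end{definition}

Any number larger than an admissible one is again admissible.

\begin{proposition}\label{prop:norm}
There is $C_0=C_0(n)\geq1$ with the following property. If $\log N\leq D\leq N$ and
$$E_\Omega\big(D,\,C_0\sigma\sqrt{D\log N}\big)\leq D^n/N,$$
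then $C_0D\log N$ is admissible.
\end{proposition}

\begin{proof}
Write $h:=C_0\sigma\sqrt{D\log N}$. Let $Z\subseteq Q$ be the grid of mesh $1/N$, which has $(N+1)^n\leq N^{2n}$ points. With probability at least $1-N^{-2}$, Lemma \ref{lem:separation} provides a polynomial $G_z$ for each of the sets $V=Q_h(z)$ with $z\in Z$. Consider
$$g:=2e^{n/8}\sum_{z\in Z}k_\sigma(\cdot,z)\,G_z.$$

Fix $j\in[N]$. Every term with $X_j\in Q_h(z)$ has sign $Y_j$ at $X_j$. A grid point $z$ nearest to $X_j$ is among these, and it satisfies $k_\sigma(X_j,z)Y_jG_z(X_j)\geq e^{-n/8}$ because $\sigma\geq1/N$. The remaining terms of the sum have total modulus at most
$$N^{2n}e^{-h^2/(2\sigma^2)}N^{CD}=N^{2n+CD-C_0^2D/2}.$$
This is at most $e^{-n/8}/2$ if $C_0$ is large. So $Y_jg(X_j)\geq1$ for all $j$.

Write $G_z=\sum_\alpha c_\alpha(x-z)^\alpha$. Since $\sigma\leq1$ and $D\leq N$, Theorem \ref{thm:rkhs} and Lemma \ref{lem:poly}(ii) give
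$$\norm{k_\sigma(\cdot,z)G_z}\leq\sum_{\abs\alpha\leq CD}\abs{c_\alpha}\,\sigma^{\abs\alpha}\sqrt{\alpha!}\leq N^{C'D},$$
where $C'$ does not depend on $C_0$. By minimality, $\norm f\leq\norm g\leq N^{C_0D}$ if $C_0$ is large.
\end{proof}

\section{Local behaviour of the support vector machine}\label{sec:local}

\emph{In this section, $\Lambda\geq\log N$, and the labelled points are arbitrary distinct points.} Let $\mathcal Q_\Lambda$ be the partition of $Q$ into congruent cubes of side $s:=1/\lceil1/(\sigma\sqrt\Lambda)\rceil$, so that
$$\tfrac12\min\{1,\sigma\sqrt\Lambda\}\leq s\leq\min\{1,\sigma\sqrt\Lambda\}.$$
If $\norm f\leq e^\Lambda$ and $x,z$ lie in the same cube, then \eqref{eq:taylor} gives
\begin{equation}\label{eq:cube}
\abs{F_z(x)-F_{z,T}(x)}\leq e^{(2n+1)\Lambda-T/2}.
\end{equation}
To pass from this estimate to signs, we need to know that $f$ is rarely very small.

\begin{lemma}\label{lem:small}
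There is $C_1=C_1(n)$ such that the following holds. If $\norm f\leq e^\Lambda$ and each cube of $\mathcal Q_\Lambda$ contains a sample point, then
$$\lambda(\{x\in Q:\abs{f(x)}\leq e^{-C_1\Lambda\log N}\})\leq N^{-2}.$$
\end{lemma}

\begin{proof}
Let $z$ be a sample point in $q\in\mathcal Q_\Lambda$, so that $\abs{F_z(z)}\geq1$, and let $R:=\sqrt n\,s$. For a unit vector $v\in\R^n$, put $\phi(\zeta):=F_z(z+\zeta v)/F_z(z)$. By \eqref{eq:taylor}, $\abs\phi\leq e^{C\Lambda}$ for $\abs\zeta\leq2eR$.

Theorem \ref{thm:cartan} with $\delta=N^{-3}$ shows that $\abs{F_z(z+tv)}\geq e^{-C\Lambda\log N}$ for all $t\in[0,R]$ outside a set of length $8\delta R$. Integrating in polar coordinates, the same bound holds on $q$ outside a set of measure $C\delta R^n\leq N^{-2}\lambda(q)$. Finally, $k_\sigma(\cdot,z)\geq e^{-n\Lambda/2}$ on $q$. Summing over the cubes proves the claim.
\end{proof}

The next lemma uses the signs of the coefficients in \eqref{eq:kkt}. It will confine all errors to a neighbourhood of the decision boundary.

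\begin{lemma}\label{lem:unanimous}
Suppose that $\norm f\leq e^\Lambda$, that $\abs{X_i-x}\leq\rho$, and that all sample points within distance $d:=2\rho+5\sigma\sqrt\Lambda$ of $x$ have the label $Y_i$. Then $Y_if(x)>0$.
\end{lemma}

\begin{proof}
By symmetry, let $Y_i=1$. Since $f(X_i)\geq1$, there is $j$ with $Y_j=1$ and $a_jk_\sigma(X_i,X_j)\geq1/N\geq e^{-\Lambda}$. Thus $a_j\geq e^{-\Lambda}$. As $a_j\leq e^{2\Lambda}$, we also get $\abs{X_i-X_j}^2\leq6\sigma^2\Lambda$, and hence $\abs{x-X_j}^2\leq2\rho^2+12\sigma^2\Lambda$. The points with negative label are farther than $d$ from $x$, and their coefficients sum to at most $e^{2\Lambda}$. Therefore
$$f(x)\geq e^{-7\Lambda-\rho^2/\sigma^2}-e^{2\Lambda-d^2/(2\sigma^2)},$$
which is positive because $d^2>2\rho^2+18\sigma^2\Lambda$.
\end{proof}

The decay of the kernel alone does not make the SVM a local method, because changing one label may change every coefficient. We show that the effect on $f$ nevertheless decays.

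\begin{lemma}\label{lem:locality}
Let $f_1,f_2$ be the SVMs of two finite labelled subsets of $\R^n$ that have the same labelled points in $B_r(x)$, where $r\geq3\sigma$. If $\norm{f_1},\norm{f_2}\leq e^\Lambda$, then
$$\abs{f_1(x)-f_2(x)}\leq C\exp\big(2\Lambda-\tfrac18(r/\sigma)^{2/3}\big).$$
\end{lemma}

\begin{proof}
After translating and scaling, $x=0$ and $\sigma=1$. By \eqref{eq:kkt}, $g:=f_1-f_2$ equals $\int k_1(\cdot,p)\,d\mu(p)$ for a finitely supported signed measure $\mu$ of total variation at most $A:=2e^{2\Lambda}$. In particular,
\begin{equation}\label{eq:growth}
\abs{g(\xi+i\eta)}\leq Ae^{\abs\eta^2/2}.
\end{equation}

Let $p\in B_r(0)$ be a sample point with label $Y$ and with coefficients $a,a'\geq0$ in $f_1,f_2$. Put $\delta:=Yf_1(p)-1\geq0$ and $\delta':=Yf_2(p)-1\geq0$. Since $a\delta=a'\delta'=0$,
$$g(p)\,\mu(\{p\})=(\delta-\delta')(a-a')=-a'\delta-a\delta'\leq0.$$
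Let $\tau:=r^{2/3}\geq2$ and $w(\zeta):=\exp(-(\zeta_1^2+\cdots+\zeta_n^2)/\tau^2)$. On $\R^n$, the weight $w$ is positive, and it is at most $e^{-\tau}$ outside $B_r(0)$. Hence $\int wg\,d\mu\leq A^2e^{-\tau}$.

We have $\abs{w(\xi+i\eta)}=e^{(\abs\eta^2-\abs\xi^2)/\tau^2}$, so $wg\in\Hs_1$ by \eqref{eq:growth} and Theorem \ref{thm:rkhs}. The reproducing property gives $\int wg\,d\mu=\langle wg,g\rangle$. Taking real parts, we obtain
\begin{equation}\label{eq:energy}
\pi^{-n}\int\operatorname{Re}(w)\,\abs g^2e^{-2\abs\eta^2}\,d\xi\,d\eta\leq A^2e^{-\tau}.
\end{equation}

On $U:=\{\abs\xi\abs\eta\leq\tau^2/2\}$, we have $\operatorname{Re}w=\abs w\cos(2\xi\cdot\eta/\tau^2)\geq\abs w/2$. Outside $U$, we have $\abs\xi^2/(2\tau^2)+\abs\eta^2/2\geq\abs\xi\abs\eta/\tau\geq\tau/2$, and therefore
$$\abs w\abs g^2e^{-2\abs\eta^2}\leq A^2e^{-\abs\xi^2/\tau^2-3\abs\eta^2/4}\leq A^2e^{-\tau/2}\,e^{-\abs\xi^2/(2\tau^2)-\abs\eta^2/4}.$$
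Thus \eqref{eq:energy} implies
$$\int_U\abs w\abs g^2e^{-2\abs\eta^2}\,d\xi\,d\eta\leq CA^2\tau^ne^{-\tau/2}\leq C'A^2e^{-\tau/4}.$$
The unit ball of $\Cc^n$ lies in $U$, and $\abs we^{-2\abs\eta^2}\geq e^{-3}$ there. The sub-mean value inequality for $\abs g^2$ now yields $\abs{g(0)}^2\leq CA^2e^{-\tau/4}$.
\end{proof}

\section{Convergence rates for the support vector machine}\label{sec:rates}

\subsection{Error bounds in terms of the norm}

\emph{In this subsection, $\Lambda$ is admissible for $(\Omega,\sigma,N)$, and $s$ is the side length of the cubes in $\mathcal Q_\Lambda$.} We prove one upper bound and two lower bounds.

\begin{proposition}\label{prop:upper}
The following estimates hold.
\begin{enumerate}[label=(\roman*)]
\item If $\sigma\sqrt\Lambda\geq1$, then $\Risk_N(\Omega,\sigma)\leq C\Lambda^n\log N/N$.
\item If $\Omega$ has $K$-thin boundary and $\sigma\geq N^{-1/n}$, then $\Risk_N(\Omega,\sigma)\leq CKs^{1-n}\Lambda^n\log N/N$.
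\item If $\Omega$ has $K$-thin boundary, then $\Risk_N(\Omega,\sigma)\leq CK\Lambda^{n+1}\psi_N(\sigma)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We may disregard events of probability $CN^{-2}$, so assume $\norm f\leq e^\Lambda$. Let $q\in\mathcal Q_\Lambda$ and $z\in q$. By \eqref{eq:cube}, for a suitable $T=C\Lambda$ the polynomial $P:=F_{z,T}$ is within $1/3$ of $F_z$ on $q$. Then $yP\geq2/3$ at the sample points in $q$, while $yP\leq1/3$ at the misclassified points of $q$. So the latter lie in $\{x\in q:y(x)P(x)\leq1/2\}$, and this set contains no sample point.

Apply Theorem \ref{thm:net} to the span of $y\Pi_T$ and the constants, with a union bound over the at most $(2N)^n$ cubes. With probability at least $1-N^{-2}$, the misclassified part of every cube has measure at most $C\Lambda^n\log N/N$. In case (i) there is only one cube, which proves (i).

With probability at least $1-N^{-2}$, every point of $Q$ is within $\rho:=C(\log N/N)^{1/n}$ of a sample point. By Lemma \ref{lem:unanimous}, all misclassified points are then within distance
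$$d:=2\rho+5\sigma\sqrt\Lambda\leq C\sqrt\Lambda\max\{\sigma,N^{-1/n}\}$$
of $\partial\Omega$. If $\sigma\geq N^{-1/n}$, then either $s=1$ or $d\leq Cs$. In both cases at most $CKs^{1-n}$ cubes contain misclassified points. This proves (ii), and it proves (iii) for these $\sigma$ because $s\geq\sigma/2$. If $\sigma<N^{-1/n}$, the misclassified set has measure at most $CKd\leq C'K\sqrt\Lambda\,N^{-1/n}$.
\end{proof}

The first lower bound says that the SVM cannot outperform piecewise polynomial inequalities of degree about $\Lambda$.

\begin{proposition}\label{prop:bias}
Suppose that $\sigma\sqrt\Lambda\geq N^{-1/n}\log N$. Then the hypotheses of Lemma \ref{lem:small} hold with probability at least $1-2N^{-2}$. Moreover, for $T:=C\Lambda\log N$ with a suitable $C$,
$$\Risk_N(\Omega,\sigma)\geq\frac12\sum_{q\in\mathcal Q_\Lambda}\inf_{P\in\Pi_T}\lambda\big(q\cap(\Omega\triangle\{P>0\})\big)-N^{-2}.$$
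\end{proposition}

\begin{proof}
Each cube has measure at least $2^{-n}(\log N)^n/N$. The probability that some cube is empty is therefore at most $N\exp(-2^{-n}(\log N)^2)\leq N^{-2}$, which gives the first claim.

Choose $T$ so that the right-hand side of \eqref{eq:cube} is at most $e^{-C_1\Lambda\log N}$, and pick a point $z$ in each cube. Under the hypotheses of Lemma \ref{lem:small}, the function $f$ has the sign of the respective polynomial $F_{z,T}$ outside a subset of $Q$ of measure at most $N^{-2}$. So, with probability at least $1/2$, the error of $f$ is at least the displayed sum minus $N^{-2}$.
\end{proof}

The second lower bound says that a narrow kernel cannot pool information along the boundary. Translation invariance of the kernel allows us to prove it for each single set.

\begin{proposition}\label{prop:variance}
Let $\Omega$ be definable with $0<\lambda(\Omega)<1$. Then
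$$\Risk_N(\Omega,\sigma)\geq c\Lambda^{-6n}\psi_N(\sigma)-2N^{-2},$$
where $c$ and the threshold for $N$ depend on $\Omega$.
\end{proposition}

\begin{proof}
For a standard basis vector $v$ and small $t>0$, let
$$\Delta_t:=\{x\in Q:x+tv\in Q,\ y(x)\neq y(x+tv)\},\qquad W_t:=\{x\in Q:x+tv\notin Q\}.$$
By uniform finiteness \cite[Chapter 3]{vdD}, the restriction of $y$ to any axis-parallel line has at most $K$ discontinuities, for some $K=K(\Omega)$. Hence each line parallel to $v$ meets $\Delta_t\cup W_t$ in length at most $(K+1)t$.

The function $y$ is not almost everywhere constant on $Q$. By Fubini's theorem, we can choose $v$ so that a positive measure of the lines parallel to $v$ contain an interior point of $Q$ at which the one-sided limits of $y$ differ. Each of these lines meets $\Delta_t$ in length at least $t$ once $t$ is small. Fatou's lemma gives
\begin{equation}\label{eq:delta}
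\lambda(\Delta_t)\geq ct\qquad\text{for all sufficiently small }t.
\end{equation}

\emph{Case 1: $\sigma\sqrt\Lambda\leq N^{-1/n}$.} Let $t:=N^{-1/n}$ and $x\in\Delta_t$. The probability that exactly one sample point lies within distance $10t$ of $x$, and that this point lies in $B_t(x)$, is at least
$$N\lambda(Q\cap B_t(x))\,(1-C/N)^{N-1}\geq c.$$
If in addition $\norm f\leq e^\Lambda$, then Lemma \ref{lem:unanimous} with $\rho=2t$ shows that $f(x)$ and $f(x+tv)$ have the same sign. So one of these two points is misclassified. Integrating over $\Delta_t$ and using \eqref{eq:delta} gives $2\Risk_N(\Omega,\sigma)\geq cN^{-1/n}$.

\emph{Case 2: $\sigma\sqrt\Lambda>N^{-1/n}$.} The number $\Lambda':=\Lambda(\log N)^2$ is admissible and satisfies the hypothesis of Proposition \ref{prop:bias}. Put
$$\delta:=e^{-C_1\Lambda'\log N},\qquad r:=\sigma(C\Lambda'\log N)^{3/2},\qquad t:=\frac1{2(K+1)N(2r)^{n-1}}.$$
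Here $C$ is so large that the bound in Lemma \ref{lem:locality}, with $\Lambda'$ in place of $\Lambda$, is at most $\delta$. Since $r\geq N^{-1/n}$, we have $t\leq N^{-1/n}$, so \eqref{eq:delta} applies.

Shift the sample cyclically by setting $X_i':=X_i+tv$ if $X_i\notin W_t$, and $X_i':=X_i+tv-v$ otherwise. The $X_i'$ are again independent and uniform on $Q$. Thus the SVM $f'$ of the data $(X_i',y(X_i'))$ has the same distribution as $f$. By translation invariance, $f'(\cdot+tv)$ is the SVM of the data $(X_i'-tv,y(X_i'))$. These differ from the original data only at the indices with $X_i\in\Delta_t\cup W_t$, and points are moved only in the direction $v$.

Fix $x\in\Delta_t$. The cylinder of radius $r$ around the line $x+\R v$ meets $\Delta_t\cup W_t$ in measure at most $(K+1)t(2r)^{n-1}=1/(2N)$. So, with probability at least $1/2$, the two data sets agree in $B_r(x)$. Suppose that this happens, that $\norm f,\norm{f'}\leq e^{\Lambda'}$, and that $\abs{f(x)}>\delta$. By Lemma \ref{lem:locality}, $f(x)$ and $f'(x+tv)$ then have the same sign. Hence $f$ misclassifies $x$, or $f'$ misclassifies $x+tv$.

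We integrate over $x\in\Delta_t$. The norm bounds and the hypotheses of Lemma \ref{lem:small} fail with total probability at most $3N^{-2}$. When they hold, the points with $\abs{f(x)}\leq\delta$ have measure at most $N^{-2}$. Therefore
$$2\Risk_N(\Omega,\sigma)\geq\tfrac12\lambda(\Delta_t)-4N^{-2}\geq ct-4N^{-2}.$$
Finally, $\Lambda'\log N\leq\Lambda^4$ gives $t\geq c\Lambda^{-6n}\sigma^{1-n}/N$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:definable}]
Let $0<\theta<1$. By Proposition \ref{prop:defapprox} with $a=2/\theta$, we have $E_\Omega(N^\theta)\leq1/N$ for large $N$, uniformly over a definable collection. By Proposition \ref{prop:norm}, $\Lambda:=C_0N^\theta\log N$ is admissible for every $\sigma$. Propositions \ref{prop:upper}(iii) and \ref{prop:variance} give
$$c\Lambda^{-6n}\psi_N(\sigma)-2N^{-2}\leq\Risk_N(\Omega,\sigma)\leq CK\Lambda^{n+1}\psi_N(\sigma).$$
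Since $\psi_N(\sigma)\geq1/N$, a sufficiently small $\theta$ yields the main claim and (i). If $\Omega$ is semi-algebraic, the last statement of Proposition \ref{prop:defapprox} allows $\Lambda=C(\log N)^2$, which gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:traceable}]
Constants may now depend on $m,n,B,\ell$. Put
$$D_0:=\max\Big\{1,\ \min\big\{N^{1/(m+n)},\ (N\sigma^{m+n-1})^{2/(m+n+1)}\big\}\Big\},\qquad h_0:=\min\{1,\sigma\sqrt{D_0}\}.$$
In the first regime of $\psi_{N,m}$, we have $D_0=N^{1/(m+n)}$ and $h_0=1$. In the second, $D_0=(N\sigma^{m+n-1})^{2/(m+n+1)}$ and $h_0=\sigma\sqrt{D_0}$. In the last two, $D_0=1$ and $h_0=\sigma$. Thus $Nh_0^{m+n-1}\leq D_0^{m+n}$ in all cases. In the first two regimes equality holds, and
\begin{equation}\label{eq:balance}
h_0^{1-n}D_0^n/N=(h_0/D_0)^m=\psi_{N,m}(\sigma).
\end{equation}

\emph{The norm.} Let $D:=D_0(\log N)^3\leq N$ and $h:=\min\{1,C_0\sigma\sqrt{D\log N}\}\leq C_0h_0(\log N)^2$. For every $\Omega\in\Kc$, Proposition \ref{prop:traceapprox} gives
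$$E_\Omega(D,h)\leq C(\log N)^{2n-2}h_0^{m+n-1}D_0^{-m}+\frac1N\leq C'(\log N)^{2n-2}\frac{D_0^n}N\leq\frac{D^n}N.$$
By Proposition \ref{prop:norm}, $\Lambda:=C_0D_0(\log N)^4$ is admissible for each member of the class. The corresponding side length satisfies $s\geq h_0/2$.

\emph{Upper bounds.} In the first two regimes, use Proposition \ref{prop:upper}(ii) and \eqref{eq:balance}. In the last two, $\Lambda=C_0(\log N)^4$ and $\psi_{N,m}=\psi_N$, so Proposition \ref{prop:upper}(iii) applies.

\emph{Lower bounds.} Let $\beta:=\min\{B,1/4\}$. The cube $(-\beta,\beta)^n$ is semi-algebraic and belongs to $\Kc$. Theorem \ref{thm:definable}(ii) therefore settles the last two regimes.

In the first two regimes, $\sigma\sqrt\Lambda\geq N^{-1/n}\log N$. Let $T$ be as in Proposition \ref{prop:bias}, and put
$$M:=\lceil(T+1)/s\rceil\leq C(\log N)^5D_0/h_0,\qquad\omega:=2\pi M/\beta.$$
The set
$$\Omega:=\big\{x\in(-\beta,\beta)^{n-1}\times\R:\ -\beta<x_n<\tfrac\beta2\,\omega^{-m}\sin(\omega x_1)\big\}$$
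belongs to $\Kc$. Consider a line in the direction of the first coordinate with $\abs{x_j}<\beta$ for $1<j<n$ and $\abs{x_n}<\frac\beta4\omega^{-m}$. Its part with $\abs{x_1}<\beta$ consists of $2M$ periods of length $\beta/M$. Within each period, either label occupies at least a third of the length.

Take any classifier that is given on each cube of $\mathcal Q_\Lambda$ by one inequality of degree at most $T$. Its restriction to the line is locally constant outside at most $(T+1)/s\leq M$ points. It is therefore constant on the interior of at least $M$ periods, and it errs on length at least $\beta/3$. Integrating over the lines shows that the sum in Proposition \ref{prop:bias} is at least $cM^{-m}$. By \eqref{eq:balance},
$$\Risk_N(\Omega,\sigma)\geq c(\log N)^{-5m}\psi_{N,m}(\sigma)-N^{-2}.$$
The last term is negligible because $\psi_{N,m}(\sigma)\geq1/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
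Since $E_\Omega\leq1$, we have $D_N\leq N^{1/n}+1$ for large $N$. By Proposition \ref{prop:norm}, $\Lambda:=C_0D_N\log N$ is admissible. Once $\log N\geq\sigma^{-2}$, we have $\sigma\sqrt\Lambda\geq1$ and $\mathcal Q_\Lambda=\{Q\}$. So Propositions \ref{prop:upper}(i) and \ref{prop:bias} give \eqref{eq:twosided}.

From here on, constants may depend on $\Omega$, $\sigma$, and the exponents. If $0<a<a(\Omega)$, then $D_N=\mathcal O(N^{1/(a+n)})$. The upper bound in \eqref{eq:twosided} yields $b(\Omega,\sigma)\geq a/(a+n)$.

Conversely, let $0<b<b(\Omega,\sigma)$. The lower bound in \eqref{eq:twosided} gives
\begin{equation}\label{eq:inverse}
E_\Omega\big(CD_N(\log N)^2\big)\leq C'N^{-b}.
\end{equation}
It remains to bound $\gamma:=\limsup_N\log D_N/\log N\in[0,1/n]$. Let $0<\theta<1$ and apply \eqref{eq:inverse} at the sample size $M:=\lceil N^\theta\rceil$. Every integer
$$D\geq\max\big\{\log N,\ CD_M(\log M)^2,\ (C'NM^{-b})^{1/n}\big\}$$
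satisfies $E_\Omega(D)\leq D^n/N$, and hence $D\geq D_N$. Thus $\gamma\leq\max\{\theta\gamma,(1-\theta b)/n\}$, which forces $\gamma\leq(1-\theta b)/n$. Letting $\theta\to1$ gives $\gamma\leq(1-b)/n$.

For every $\gamma'>(1-b)/n$, it now follows from \eqref{eq:inverse} that $E_\Omega(N^{\gamma'})\leq C'N^{-b}$ for all large $N$. As $E_\Omega$ is non-increasing, $a(\Omega)\geq b/\gamma'$. Hence $a(\Omega)\geq nb/(1-b)$, that is, $b\leq a(\Omega)/(a(\Omega)+n)$.
\end{proof}

\begin{remark}
By \eqref{eq:kkt}, $f$ also minimizes the soft-margin objective $\frac12\norm g^2+\Gamma\sum_i\max\{0,1-Y_ig(X_i)\}$ over $\Hs_\sigma$ as soon as $\Gamma\geq\norm f^2$. Our rates therefore carry over to this machine when $\Gamma\geq e^{2\Lambda}$ for an admissible $\Lambda$. For a semi-algebraic set, $\Gamma=\exp(C(\log N)^2)$ suffices.
\end{remark}

\subsection*{Future work}

The results concern the exact solution of the quadratic program, without an offset, and for noiseless labels. The Gram matrices involved are badly conditioned, and we make no claim about fixed precision arithmetic. It would be useful to know which rates survive on singular definable sets when $\Gamma$ grows only polynomially in $N$. The constants also depend on the dimension and on the set. For structures with effective parametrization theorems, one may hope to make them explicit and to replace $N^{o(1)}$ by a power of $\log N$, as in the semi-algebraic case.

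\end{document}
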